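\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\spair}{\mathsf{s}_{\mathrm{pair}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Approximation Factor of Co-located Pairs in Kohlberg's Model: A Simple Proof for Even $n\ge4$ and for $n=5,7,9$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Kohlberg's version of Hotelling's location game, clients are spread uniformly on a line and minimize a weighted sum of distance and congestion. Feldotto, Lenzner, Molitor and Skopalik showed that co-located pairs of facilities are close to an equilibrium of this game. They computed the approximation factor for $4\le n\le 10$ facilities by checking all deviations, and for larger even $n$ under a conjecture on the best deviation. We give an elementary proof of both results which needs no conjecture. The facilities on each side of a deviating player are summarized by two numbers, and adding two linear inequalities then bounds her utility. In particular, the factor is below $1.08$ for every even $n\ge4$ and every weighting of distance and congestion.
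\end{abstract}

\section{Introduction}

Firms which sell the same product often open their stores side by side. The classical explanation of this \emph{principle of minimum differentiation} is Hotelling's model~\cite{H}, in which facilities choose points on a line and each client visits the closest one. For $n\ge4$ facilities, Eaton \& Lipsey~\cite{EL} found an equilibrium $\spair$ in which all facilities, except one if $n$ is odd, stand in pairs.

Kohlberg~\cite{K} added waiting times to the model, so that a client also cares about how many others use her facility. This makes deviations hard to evaluate. A facility which moves changes the loads of her neighbors, which changes the loads of their neighbors, and so on through the whole market. The placement $\spair$ is then no longer stable, but Feldotto, Lenzner, Molitor \& Skopalik~\cite{FLMS} discovered that it is nearly so. In this paper we give a simpler proof of their main result and remove the conjecture on which part of it depends.

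\subsection{Related Work}

Peters, Schr\"oder \& Vermeulen~\cite{PSV} describe the behavior of the clients in Kohlberg's model. They also show that exact equilibria exist for four and six facilities if waiting time has a large enough weight.

The closest work is~\cite{FLMS}, whose main result has two parts. Theorem~5 there gives the approximation factor of $\spair$ for $4\le n\le10$. Its proof sets up a system of $n-1$ piecewise linear equations for each $n$, each deviating facility and each target interval, and reports the outcome of comparing the solutions. Theorem~6 gives the factor for all even $n\ge4$, assuming that the best deviation is that of a leftmost facility to the right border of her new client interval (Conjecture~2). Later work on facility location with strategic clients still describes the general result as conditional~\cite{KLS}, and we know of no other proof.

The best deviation and the values of the factor were identified in~\cite{FLMS}. Our recursion~\eqref{eq:rec} is the standard elimination for tridiagonal systems, and for pairs it corresponds to the continued fraction used there to evaluate that one deviation. We use it as an inequality, which lets us bound all deviations.

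\subsection{Our Contribution}

We determine the approximation factor of $\spair$, over the whole parameter range of the model,
\begin{itemize}
\item[(1)] for every even $n\ge4$, where it is below $1.08$ (Theorem~\ref{thm:even} and Corollary~\ref{cor}), and
\item[(2)] for $n=5,7,9$ (Theorem~\ref{thm:odd}).
\end{itemize}
Together these give Theorems~5 and~6 of~\cite{FLMS}, and they prove Conjecture~2 of that paper for even $n$. We do not determine the factor for odd $n\ge11$, which~\cite{FLMS} studies only by simulation.

The proof rests on two observations. The load of a deviator's neighbor is bounded by an affine function of the position of their common border. Given two such bounds, the deviator's location cancels when her two border equations are added. For even $n$ this covers all deviations at once. For $n=5,7,9$ the unpaired facility requires a case distinction and some algebra, which we carry out by hand.

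\section{Model and Preliminaries}

Clients are distributed uniformly on an interval, in which $n\ge4$ facilities choose locations $s_1,\dots,s_n$. The \emph{load} $\ell_i$ of facility $i$ is the measure of her set of clients, and it is also her utility. A client at $z$ who uses facility $i$ pays $(1-\alpha)|z-s_i|+\alpha\ell_i$, where $\alpha\in[0,1]$. We take the market to be $[0,2k]$ with $k=\lceil n/2\rceil$. Compared with $[0,1]$, this scales distances and loads equally and changes no ratio of utilities. The \emph{excess} of facility $i$ is $\ell_i-1$.

\paragraph{Approximate Equilibria}
A placement is a \emph{$\rho$-approximate pure subgame perfect equilibrium} ($\rho$-SPE) if, with the clients in equilibrium before and after any move, no facility can obtain more than $\rho$ times her load by moving. The least such $\rho$ is the \emph{approximation factor} of the placement. The \emph{gain} of a move is the new load minus the old one.

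\paragraph{The Paired Placement}
For $1\le i\le k$, \emph{site} $i$ is the point $2i-1$. \emph{Gap} $i$ is the closed interval between sites $i$ and $i+1$. The placement $\spair$ has two facilities on each site, except that for odd $n$ the $(k+1)$-st from the left is omitted. Listing the number of facilities per site, the placements for $n=5,7,9$ are $212$, $2212$ and $22122$.

For $\alpha=0$, with ties split equally, $\spair$ is an exact equilibrium~\cite{EL}. For $\alpha=1$ all loads are equal in every placement. Our formulas for the factor give $1$ in both cases, so in the proofs we assume $0<\alpha<1$ and put
\[
t=\frac{1-\alpha}{\alpha}>0,\qquad\text{that is,}\qquad \alpha=\frac1{1+t}.
\]

\paragraph{Client Behavior}
We use the standard description of the client equilibrium~\cite{PSV}. If $s_1\le\dots\le s_n$, then facility $i$ serves an interval $[\beta_{i-1},\beta_i]$, where $\beta_0=0$ and $\beta_n=2k$, and the client at each inner border is indifferent:
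\begin{equation}\label{eq:border}
\ell_{i+1}-\ell_i=t\bigl(|\beta_i-s_i|-|\beta_i-s_{i+1}|\bigr).
\end{equation}
Co-located facilities thus have equal loads and may be listed in any order. The right-hand side is nondecreasing in $\beta_i$. Hence, if we prescribe $\ell_1\in\mathbb R$ and solve from left to right, each $\ell_i$ and each $\beta_i$ with $i\ge1$ is an increasing bijective function of $\ell_1$. In particular, any solution with $\beta_n=2k$ is the client equilibrium.

Consider two consecutive facilities, in either direction, at distance $x$ and with excesses $\eps$ and $\eps'$. The \emph{overhang} $u$ of the first is the signed distance from her location to their common border, measured towards the second. Then~\eqref{eq:border} reads
\begin{equation}\label{eq:step}
\eps'-\eps=\begin{cases}-tx&\text{if }u\le0,\\ t\min\{2u-x,\;x\}&\text{if }u\ge0.\end{cases}
\end{equation}

\section{Analytical Results}

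\subsection{Bounding a Deviation}

A \emph{block} is a word $X=m_1\dots m_h$ over $\{1,2\}$ with at most one letter $1$. It stands for $m_i$ facilities on the $i$-th site from one end of the market. Its overhang is that of its innermost facility, measured inwards. By the monotonicity just noted, the equations inside the block make the excess of this facility a strictly increasing function $\eps_X(u)$ of the overhang $u$.

Starting with $\sigma=b=0$ for the empty word, define
\begin{equation}\label{eq:rec}
\lambda_{Xm}=\frac1{m+\sigma_X},\qquad b_{Xm}=\frac{\sigma_Xb_X+2-m}{m+\sigma_X},\qquad \sigma_{Xm}=\frac1{2t+\lambda_{Xm}}.
\end{equation}
By induction, every nonempty block has $0\le b_X\le\lambda_X\le1$ and $\sigma_Xb_X\le1$, and $b_X=0$ if $X$ consists of pairs.

\begin{lemma}\label{lem:block}
For every nonempty block $X$ we have $\eps_X(u)\le0$ if $u\le0$, and
\[
\eps_X(u)\le b_X+\lambda_X(u-1)\qquad\text{if }u\ge0.
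\]
The latter is an equality for $u\in[0,1]$, and for $u\in[0,2]$ if $X$ consists of pairs.
\end{lemma}

\begin{proof}
The first claim follows from monotonicity and the equality at $u=0$. We prove the rest by induction. For one letter $m$ it says that $m(1+\eps)=1+u$.

Let $Xm$ have overhang $u\ge0$ and innermost excess $\eps$, and let $w$ be the overhang of $X$. Then $w=u+2-m-m\eps$. If $w<0$, then $\eps<0$ by~\eqref{eq:step}, and so $u<0$. Hence $w\ge0$, and~\eqref{eq:step} gives
\[
\eps\le b_X+(\lambda_X+2t)(w-1).
\]
Substituting for $w$ yields the claimed bound. If $w>1$, then $\eps>\eps_X(1)\ge0$. So in any case $w\le\max\{1,u+2-m\}$. Therefore $w$ lies in the equality range of $X$ whenever $u$ lies in that of $Xm$, and then the displayed inequality is an equality.
\end{proof}

Suppose that a facility with excess $g>0$ comes directly after the block $X$, at distance $x$ from its innermost site. By~\eqref{eq:step} and Lemma~\ref{lem:block}, the overhang $u$ of $X$ satisfies
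\begin{equation}\label{eq:next}
u>0\qquad\text{and}\qquad u-1\ge\sigma_X\bigl(g-b_X+t(x-2)\bigr).
\end{equation}

\begin{lemma}\label{lem:gap}
Let a facility with excess $g$ lie in a gap, with her two neighbors at its ends. Suppose that their overhangs towards her are $u,v\ge0$ and that their excesses satisfy $\eps\le b+\lambda(u-1)$ and $\eps'\le d+\mu(v-1)$, where $\lambda\ge\mu>0$. Then
\begin{equation}\label{eq:gap}
g\le\frac{b(t+\mu)-(\mu-d)(t+\lambda)}{(2+2t+\lambda)(t+\mu)+\lambda-\mu}.
\end{equation}
\end{lemma}

\begin{proof}
Her distances to the neighbors sum to $2$, and $u+v=1-g$. So~\eqref{eq:step} gives $g\le\eps'+tv$ and $2g\le\eps+\eps'+t(2u+2v-2)$. The latter is
\begin{equation}\label{eq:sum}
2(1+t)g\le\eps+\eps'.
\end{equation}
Inserting the bounds on $\eps$ and $\eps'$, we get
\begin{equation}\label{eq:two}
g\le d+t+(t+\mu)(v-1),\qquad (2+2t+\lambda)g\le b+d-\lambda-(\lambda-\mu)(v-1).
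\end{equation}
Multiply the first inequality by $\lambda-\mu$ and the second by $t+\mu$, and add.
\end{proof}

By~\eqref{eq:next}, the lemma applies to any facility with positive excess in a gap between two blocks. For the deviation studied in~\cite{FLMS} it is tight.

\begin{lemma}\label{lem:outer}
Let site $1$ carry a pair, and let sites $k,\dots,2$ carry a block $R$ with $\mu=\lambda_R$ and $d=b_R$. The facilities on site $1$ have excess $e_1=d/(4t+2\mu+1)$. The largest excess one of them can obtain in gap $1$, and the corresponding gain, are
\begin{equation}\label{eq:delta}
g^*=\frac{t(1-\mu)+(1+t)d}{(1+t)(2t+2\mu+1)},\qquad
\Delta=g^*-e_1=t\,\frac{1+2e_1-\alpha(t+\mu)}{2(t+\mu)+1}.
\end{equation}
She obtains them at the right border of her new interval, and $0<g^*<1$.
\end{lemma}

\begin{proof}
With excess $e_1$ on site $1$, the block $R$ has overhang $1-2e_1\in[0,1]$. The remaining border equation is $(d-2\mu e_1)-e_1=4te_1$, which holds.

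After the move the left block is $1$, with $\lambda=b=1$, so the bound~\eqref{eq:gap} is $g^*>0$. Put $v=(g^*+\mu-d)/(t+\mu)>0$ and $u=1-g^*-v$. For $g=g^*$ the first inequality in~\eqref{eq:two} is then tight, and hence so is the second. They say that
\[
d+\mu(v-1)=g^*-tv\qquad\text{and}\qquad u=(1+2t)g^*+tv>0.
\]
Thus $u,v,g^*\in(0,1)$, and Lemma~\ref{lem:block} holds with equality on both sides. The two displayed equations are exactly~\eqref{eq:step} for a facility at distance $v$ from site~$2$.
\end{proof}

Finally, moves beyond the outermost sites can be ignored. Suppose that a facility stands to the right of site $k$ and has load $\ell_n>1$. Then $\beta_{n-1}$ lies to the left of site $k$, so $\ell_n\le\ell_{n-1}$. Let primes refer to the placement in which she stands on site $k$ instead. If $\ell_n>\ell_n'$, then $\beta_{n-1}<\beta_{n-1}'$, and monotonicity gives $\ell_n\le\ell_{n-1}<\ell_{n-1}'=\ell_n'$, a contradiction.

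\subsection{An Even Number of Facilities}

Let $2^h$ denote the block of $h$ pairs, and write $\mu_h$ and $\tau_h$ for its values of $\lambda$ and $\sigma$. By~\eqref{eq:rec},
\[
\mu_1=\frac12,\qquad \mu_{h+1}=\frac{2t+\mu_h}{4t+2\mu_h+1}=\frac{2-2\alpha+\alpha\mu_h}{4-3\alpha+2\alpha\mu_h}.
\]
The map $\mu_h\mapsto\mu_{h+1}$ is increasing and $\mu_2<\mu_1$, so $\mu_h$ decreases with $h$. For $\lambda=b=1$, $\mu=\mu_h$ and $d=0$, the bound~\eqref{eq:gap} is
\[
\gamma_h=t\,\frac{1-\alpha(t+\mu_h)}{2(t+\mu_h)+1},
\]
which therefore increases with $h$.

\begin{theorem}\label{thm:even}
For $n=2k\ge4$ and $\alpha\in[0,1]$, the approximation factor of $\spair$ is
\[
\rho_n=1+\frac{\alpha(1-\alpha)(1-\mu_{k-1})}{2-\alpha+2\alpha\mu_{k-1}}.
\]
For $0<\alpha<1$ it is attained when a leftmost facility moves to the right border of her new interval in gap $1$.
\end{theorem}

\begin{proof}
All loads in $\spair$ equal $1$, and $\rho_n=1+\gamma_{k-1}$. Let a facility move, by symmetry to the right, and obtain excess $g>0$ in some gap. On her right is a block $2^h$ with $h\le k-1$. On her left is a block $X$, whose innermost excess is at most $b_X+\lambda_X(u-1)\le u$. So Lemma~\ref{lem:gap} applies with $\lambda=b=1$ and gives $g\le\gamma_h\le\gamma_{k-1}$. By Lemma~\ref{lem:outer}, the stated move attains $\gamma_{k-1}$.
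\end{proof}

The quantity $\psi^{\mathrm{pair}}_{n,\alpha}$ in Theorem~6 of~\cite{FLMS} is by construction the improvement factor of this move, so it equals $\rho_n$. The first four values are
\begin{align*}
\rho_4&=\frac{4+\alpha-\alpha^2}{4},&
\rho_8&=\frac{64-48\alpha-24\alpha^2+17\alpha^3-\alpha^4}{64-64\alpha+4\alpha^2+4\alpha^3},\\
\rho_6&=\frac{16-4\alpha-7\alpha^2+\alpha^3}{16-8\alpha-2\alpha^2},&
\rho_{10}&=\frac{256-320\alpha-16\alpha^2+120\alpha^3-31\alpha^4+\alpha^5}{256-384\alpha+128\alpha^2+16\alpha^3-6\alpha^4}.
\end{align*}
They agree with Theorem~5 of~\cite{FLMS}, where a plus sign is missing after the $120$ in $\rho_{10}$.

\begin{corollary}\label{cor}
For every even $n\ge4$ and every $\alpha\in[0,1]$ we have $\rho_n<1.08$.
\end{corollary}

\begin{proof}
The $\mu_h$ decrease to the fixed point $\sqrt{t^2+t}-t$ of their recursion. With $y=\sqrt{1-\alpha}$ this gives $\gamma_h\le y^2(1-y)/(1+2y-y^2)$. This is less than $2/25$ because
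\[
2(1+2y-y^2)-25y^2(1-y)=\Bigl(25y+\frac{53}{11}\Bigr)\Bigl(y-\frac7{11}\Bigr)^2+\frac{11y+65}{1331}>0.\qedhere
\]
\end{proof}

\subsection{Five, Seven and Nine Facilities}

It suffices to study moves to the right in the placements $212$, $2212$, $22122$ and in the mirror image $2122$ of the second. In each of them the unpaired facility stands on a site $c\in\{2,3\}$ and has $r\in\{1,2\}$ pairs to her right. Put $p=16t^2+12t+1$ and $\nu=1/(1+\tau_r)$. The recursion~\eqref{eq:rec} gives the following values.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccccccc}
X&2&22&1&12&21&2^r1&2^r12\\\hline
\lambda_X&\frac12&\frac{4t+1}{8t+4}&1&\frac{2t+1}{4t+3}&\frac{4t+1}{4t+3}&\nu&\frac{2t+\nu}{4t+2\nu+1}\\
b_X&0&0&1&\frac1{4t+3}&\frac{4t+1}{4t+3}&\nu&\frac{\nu}{4t+2\nu+1}\\
\sigma_X&\tau_1=\frac2{4t+1}&\tau_2=\frac{8t+4}{p}&\frac1{2t+1}&\frac{4t+3}{8t^2+8t+1}&\frac{4t+3}{8t^2+10t+1}&&
\end{array}
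\]
Let $e_j$ be the excess on site $j$ before any move. Solving~\eqref{eq:step} with a border inside each gap, we find that $e_1,\dots,e_c$ are proportional to the first $c$ of the numbers $1,\,4t+1,\,p$, and that the last $r$ pairs have total excess $\tau_re_c$. All excesses sum to $1$, so
\begin{equation}\label{eq:base}
\frac1{e_1}=2+\frac{4t+1}{\nu}\quad\text{if }c=2,\qquad\qquad \frac1{e_1}=8t+4+\frac p\nu\quad\text{if }c=3.
\end{equation}
These excesses are positive and sum to $1$, so the borders do lie in the gaps. Let $g^*$ and $\Delta$ be as in Lemma~\ref{lem:outer}. For $c=3$ we have
\[
g^*=\frac{(2t+1)(t+\nu)}{D},\qquad\text{where }D=(t+1)\bigl(8t^2+10t+1+(4t+4)\nu\bigr).
\]
We first treat the moves which do not pass the unpaired facility.

\begin{lemma}\label{lem:near}
In each of the four placements, a facility which moves right from a site $j<c$, but not beyond site $c$, gains at most $\Delta$.
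\end{lemma}

\begin{proof}
Lemma~\ref{lem:outer} covers gap $1$. So let $c=3$, and let her obtain excess $g>0$ in gap~$2$.

If $j=1$, she stands between the blocks $12$ and $2^r1$. Depending on which has the larger $\lambda$, Lemma~\ref{lem:gap} bounds $g$ by
\[
\frac{t+\nu}{(t+1)\bigl(8t^2+8t+1+(8t+4)\nu\bigr)}\qquad\text{or}\qquad
\frac{(2t+1)(t+\nu)-(4t+1)\,t(1-\nu)}{D-t(1-\nu)}.
\]
The first is at most $g^*$ because $2t+1$ times its denominator is at least $D$. The second is at most $g^*$ because $g^*<4t+1$.

If $j=2$, the blocks are $21$ and $2^r1$, and $\lambda_{21}\ge\nu$. Lemma~\ref{lem:gap} gives
\[
g\le\frac{(4t+1)(t+\nu)}{D+(4t^2+6t)\nu}\le g^*+\frac{2t(t+\nu)}D\le g^*+\frac{t\nu(2t+3)}{D}\le g^*+4te_1=e_2+\Delta.
\]
The last two inequalities use $2t\tau_r\le1$ and $4D-(2t+3)\nu/e_1=6t+1+4\nu>0$.
\end{proof}

For the remaining moves, put $E=64t^3+128t^2+64t+7$.

\begin{lemma}\label{lem:far}
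In one of the four placements, let a facility move from site $j$ to a point to the right of site $q=\max\{j,c\}$. Then she does no better than on site $q$, or she gains at most $\gamma_r$, or the placement is $2122$ and she gains at most $36t/(7E)$.
\end{lemma}

\begin{proof}
Write $e=e_j$. We may assume that she obtains excess $g>e$ in a gap to the right of site $q$. Let $X$ be the block remaining on sites $1,\dots,q-1$, and let $1-F$ be its overhang. On site $q$ there remain $m\in\{0,1\}$ facilities. If $m=1$, let $\eps$ be the excess there. The last $h=k-q\le r$ sites carry pairs, with total excess $Z$. Adding up lengths gives
\begin{equation}\label{eq:mass}
F=m(1+\eps)+g+Z-1.
\end{equation}
On site $q$ the deviator would have excess
\[
g^0=\frac{\sigma_Xb_X+1-m}{1+m+\tau_h+\sigma_X}.
\]
Indeed, this solves the border equations with overhangs $1+\sigma_X(g^0-b_X)$ for $X$ and $1+\tau_hg^0$ for $2^h$, which lie in the equality ranges of Lemma~\ref{lem:block}.

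\medskip\noindent\emph{Case 1: she is in gap $q$, $m=1$, and her left neighbor has overhang $u\ge0$.}
Her right neighbor has overhang below $1$ and hence negative excess. So $\eps>g>e$ by~\eqref{eq:sum}, and $F\le\sigma_X(b_X-e)$ by~\eqref{eq:next}. Since $\eps=u+F$, Lemma~\ref{lem:gap} applies with $\lambda=1$ and $b=1+F$. It gives
\[
g\le\gamma_h+\frac F{K_h},\qquad\text{where }K_h=(1+t)\Bigl(2+\frac1{t+\mu_h}\Bigr).
\]
Put $\kappa=p/(8t^2+8t+1)$, so that $\frac{4t+1}{2t+1}\le\kappa\le4t+1$. If $j>c$, then $e=g^0$, and the ratio $\sigma_X(b_X-e)/e$ equals $2+\tau_h$. If $j<c$, then $X$ is $1$, $12$ or $21$, and by~\eqref{eq:base} the ratio equals, respectively,
\[
2+\frac{4t+1}{2t+1}\tau_h,\qquad 2+\kappa\tau_h,\qquad \frac{8t^2+8t+1}{8t^2+10t+1}(2+\kappa\tau_h).
\]
Thus $F\le(2+\kappa\tau_h)e$. As $2+\kappa\tau_1\le4\le K_1$ and $\kappa\tau_2=1/(t+\mu_2)$, we get $F\le K_he$. Hence $g-e\le\gamma_h\le\gamma_r$.

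\medskip\noindent\emph{Case 2: all other moves.}
We claim that for some $x\in[0,2]$,
\begin{equation}\label{eq:three}
F\le\sigma_X(b_X-g-tx),\qquad Z\ge\tau_h(g-tx),\qquad\text{and}\quad \eps\ge g+tx\ \text{ if }m=1.
\end{equation}
If she is in gap $q$, this follows from~\eqref{eq:step} and~\eqref{eq:next}, with $x$ her distance from site $q$.

Otherwise $h=2$ and she is in the last gap. Let the pair on her left have distance $y$ from her, excess $\eta$ and overhang $u<1$. Let the last pair have total excess $z$, so that $Z=2\eta+z$. If $u\ge0$, then $z<0$, and $Z\ge4g$ by~\eqref{eq:sum}. If $u<0$, then $\eta=g+ty$, and $z\ge\tau_1(g-ty)$ by~\eqref{eq:next}. Since $\tau_1\le2$, in both cases $\eta\ge g$ and $Z\ge(2+\tau_1)g\ge\tau_2g$. The interval of the pair on her left begins before the midpoint of gap $q$, so $\eps\ge\eta$ if $m=1$. With~\eqref{eq:next} this gives~\eqref{eq:three} for $x=0$.

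Inserting~\eqref{eq:three} into~\eqref{eq:mass} yields
\begin{equation}\label{eq:drift}
(1+m+\tau_h+\sigma_X)(g-g^0)\le tx\,(\tau_h-\sigma_X-m).
\end{equation}
Unless $q=h=2$, the right-hand side is not positive, and so $g\le g^0$. Indeed, for $m=0$ we have $\sigma_X=\tau_{q-1}\ge\tau_h$. For $m=h=1$ we have $\sigma_X\ge1/(2t+1)\ge\tau_1-1$. For $m=1$, $h=2$ and $q=3$ we have $\sigma_X\ge(4t+3)/p\ge\tau_2-1$.

If the right-hand side is positive, the placement is therefore $2122$, and we may replace $x$ by $2$. For $m=0$, inequality~\eqref{eq:drift} becomes $g-e\le4t/E$. For $m=1$ it gives $g\le(1+16t)/E'$, where $E'=64t^3+112t^2+56t+7$. Here $e=p/E$, and so
\[
g-e\le\frac{(1+16t)E-pE'}{EE'}\le\frac{36t+256t^2}{EE'}\le\frac{36t}{7E}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:odd}
For $n=5,7,9$ and $\alpha\in[0,1]$, the approximation factor of $\spair$ is
\begin{align*}
\rho_5&=\frac{(4+\alpha)(4+3\alpha-3\alpha^2-\alpha^3)}{(2+\alpha)(8+2\alpha-5\alpha^2)},\\
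\rho_7&=\frac{(64-64\alpha+7\alpha^3)(16-4\alpha-8\alpha^2-\alpha^3+\alpha^4)}{2(32-16\alpha-10\alpha^2+\alpha^3)(16-16\alpha+\alpha^2+\alpha^3)},\\
\rho_9&=\frac{(16-4\alpha-3\alpha^2)(32-8\alpha-18\alpha^2-3\alpha^3+2\alpha^4)}{(2-\alpha)(4+\alpha)(64-32\alpha-24\alpha^2+\alpha^3)}.
\end{align*}
\end{theorem}

\begin{proof}
These are the values of $(1+g^*)/(1+e_1)=1+\Delta/(1+e_1)$ in Lemma~\ref{lem:outer} for the placements $212$, $2212$ and $22122$, written in terms of $\alpha$. So they are attained.

For the upper bound we first compare $\Delta$ with $\gamma_h$. By~\eqref{eq:delta}, we have $\Delta\ge\gamma_h$ whenever $t+\mu\le(1+2e_1)(t+\mu_h)$. For $n=5$ this holds with $h=1$, since
\[
\mu-\mu_1=\frac{4t-1}{8t+6}\le\frac{2t+1}{4t+5}=2e_1(t+\mu_1).
\]
For $n=7,9$ it holds with $h=2$, since
\[
\mu-\mu_2=\frac{\nu-1/2}{(8t+4)\nu+p+1}\le\frac{e_1}2\le2e_1\mu_2.
\]
By Lemmas~\ref{lem:near} and~\ref{lem:far}, no move to the right gains more than $\Delta$. Also, site $1$ has the smallest load. For $n=5,9$ this follows from symmetry. For $n=7$ we have $e_1=(4t+1)/E$ and $e_4=p/E$. This settles all moves to the right, and thus the symmetric cases $n=5,9$.

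It remains to treat moves to the left for $n=7$. Let $\Delta'$ be the gain in Lemma~\ref{lem:outer} for the mirror image $2122$. By Lemmas~\ref{lem:near} and~\ref{lem:far}, such a move either gains at most $\max\{\gamma_2,36t/(7E)\}$, or starts on site $4$ and gains at most $\Delta'$. Formula~\eqref{eq:delta} gives
\[
\Delta=\frac{2tN}{(t+1)BE},\qquad \Delta'=\frac{2t\bigl(N+t(32t^2+40t+15)\bigr)}{(t+1)(B+8t^2)E},
\]
where $B=32t^3+80t^2+54t+7$ and $N=256t^5+1024t^4+1456t^3+888t^2+226t+19$. Comparing coefficients shows that $7N\ge19(t+1)B$ and $N\ge(32t^2+40t+15)(4t^2+7t+1)$. The first inequality gives $\Delta\ge38t/(7E)$, and the second gives
\[
\frac{\Delta'}{\Delta}\le1+\frac t{4t^2+7t+1}\le1+\frac{t(4t+2)}{16t^3+32t^2+17t+2}=\frac{1+e_4}{1+e_1}.
\]
In both cases the improvement factor is at most $1+\Delta/(1+e_1)$.
\end{proof}

\section{Conclusion}

One recursion and the sum of two inequalities determine the approximation factor of $\spair$ for every even $n\ge4$, and with a case distinction they also do so for $n=5,7,9$. The exact factor for odd $n\ge11$ remains open. There, Conjecture~2 of~\cite{FLMS} has to allow for both ends of the market. For $n=11$ and $\alpha=1/2$ the placement is $222122$, and Lemma~\ref{lem:outer} gives an improvement factor of about $1.078$ at the left end but about $1.083$ at the right end.

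\end{document}
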